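# THE DIMENSION EXPONENT OF LEARNING ARBITRARY GAUSSIAN MIXTURES WITH LIST ADVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a mixture of $k$ Gaussians in $d$ dimensions costs $d^{\Omega(k)}$ in the statistical query model. A recent proposal for avoiding this cost is a *list oracle*, which attaches to each sample $\beta$ candidate labels that usually include the true one. Such advice was shown to give polynomial time when the components are almost disjoint and no label is overused. We determine what the advice is worth when both assumptions are dropped.

For arbitrary mixtures and adversarial lists, we learn the density to squared Hellinger error $\varepsilon$ in time $2^{\mathrm{poly}(\beta/\varepsilon)}\cdot\mathrm{poly}(k)\cdot d^{O(\beta^2/\varepsilon^2)}$, up to a polylogarithmic factor in the range of the parameters. This holds even if the true label is listed for only 1% of the samples of each component. We prove a statistical query lower bound that matches this exponent up to a constant factor when $\beta\ge\log^{3/2}(1/\varepsilon)$, and up to $O(\log^3(1/\varepsilon))$ for every $\beta\ge2$. In particular, at small constant total variation error, lists of length $o(\sqrt k)$ break the $d^{\Omega(k)}$ barrier, while error-free lists of length $\sqrt k$ do not. If no label is overused, the exponent drops to $\Theta(\log(1/\varepsilon))$.

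## 1 INTRODUCTION

A Gaussian mixture model (GMM) is a distribution $\mathcal D=\sum_{i=1}^k w_iG_i$ on $\mathbb R^d$ with unknown weights $w_i$ and unknown components $G_i=\mathcal N(\mu_i,\Sigma_i)$. The algorithmic study of GMMs began with separated components (Dasgupta, 1999). Without separation, polynomial time is possible for each fixed $k$ (Moitra & Valiant, 2010; Belkin & Sinha, 2010; Bakshi et al., 2022). Chen & Kalavasis (2026) recently estimated the density in time $d^{\mathrm{poly}(1/w_{\min})\log(1/\varepsilon)}$, and Cao et al. (2026) quote a later bound of theirs with exponent $O(k)$. Time polynomial in $k$ is known for a common spherical covariance (Do & Dao, 2026).

For general covariances the obstacle is computational. Polynomially many samples determine the density (Ashtiani et al., 2018), but statistical query (SQ) algorithms need $d^{\Omega(k)}$ resources (Diakonikolas et al., 2017). Lattice-based hardness results point the same way (Bruna et al., 2021).

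**Learning-augmented algorithms.** Label predictions can circumvent hardness results in clustering (Ergun et al., 2022; Nguyen et al., 2023). The manuscript *Learning-Augmented Learning of Gaussian Mixture Models*, which we cite as LAGMM, brings this idea to GMMs. Its oracle gives each sample a list of $\beta$ labels. For constant $\beta$ and a small constant error rate, it learns uniform mixtures in time $\mathrm{poly}(dk/\varepsilon)$ under two further assumptions:

- every two components are at total variation distance at least $1-(\varepsilon/k)^{\Omega(1)}$;
- each label is listed at most a constant factor more often than it is correct.

The goal stated in LAGMM is more ambitious: running time polynomial in $k$ with no distributional assumption beyond what is statistically necessary. Its algorithm clusters the samples, which cannot be done when components overlap. We ask what list advice achieves for *arbitrary* mixtures, and how short the lists must be to help at all.

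### 1.1 OUR CONTRIBUTIONS

We write $d_{\mathsf H}^2(P,Q)=1-\int\sqrt{PQ}$, so that $d_{\mathsf H}^2\le d_{\mathsf{TV}}\le\sqrt2\,d_{\mathsf H}$. The number $R$ bounds the range of the parameters, and $\log R$ plays the role of their bit length. Section 2 gives the definitions.

**List oracle.** Our first result needs no separation, no lower bound on the weights, and no limit on how often a label is used.

**Theorem 1.1.** *Fix $\alpha\in[0,1)$. Let $\mathcal D$ be any mixture of $k$ Gaussians in $\mathbb R^d$ with range $R$, and let $\varepsilon\in(0,1/2)$. Given a $\beta$-list oracle with error rate $\alpha$, there is an algorithm that uses*
$$2^{\mathrm{poly}(\beta/\varepsilon)}\cdot\mathrm{poly}(k,\log R)\cdot d^{O(\beta^2/\varepsilon^2)}$$
*samples and time, and with probability $0.99$ outputs a density $\widehat{\mathcal D}$ with $d_{\mathsf H}^2(\mathcal D,\widehat{\mathcal D})\le\varepsilon$. The density can be evaluated and sampled within the same time bound.*

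The algorithm first treats each label separately. If $G_i$ supplies about a $\rho_i$ fraction of the points labeled $i$, we find a *reference* Gaussian whose Fisher divergence from $G_i$ is $O(1/\rho_i^2)$. The reference times the square of a degree-$t$ polynomial then approximates $G_i$ with squared Hellinger error $O(1/(\rho_i\sqrt t))$. Lists of length $\beta$ force $\sum_iw_i/\rho_i=O(\beta)$. The total error is therefore $O(\beta/\sqrt t)$, and all the polynomials can be fitted together by convex optimization.

The main difficulty is to find the references using only degree $O(1/\rho_i^2)$. We do this by a local search. Given a candidate $H$, we build a polynomial $q$ that rejects the points that look atypical for $H$. If $q$ is small on $G_i$, then $H$ is already a good reference. Otherwise, the derivatives of $q$ at a random point give a direction that moves $H$ towards $G_i$, with a probability that does not depend on $d$.

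**A matching lower bound.** The tradeoff between exponent $t$ and error $\beta/\sqrt t$ is essentially the best possible for SQ algorithms, even when the oracle never errs.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all large $k$ and all integers $2\le\beta\le\sqrt k$. Given a $\beta$-list oracle with error rate $0$, learning mixtures of at most $k$ Gaussians has SQ exponent $\Omega(k)$ under either of the requirements*
$$d_{\mathsf{TV}}\le\frac{c\beta}{\sqrt k}\qquad\text{or}\qquad d_{\mathsf H}^2\le\frac{c\beta}{\sqrt k}\cdot\min\Big\{1,\frac{\beta}{\log^{3/2}k}\Big\}.$$

Solving for $k$ shows that, for small $\varepsilon$ and $k\ge\beta^2/\varepsilon^2$, the exponent in Theorem 1.1 is tight up to a constant when $\beta\ge\log^{3/2}(1/\varepsilon)$. It is tight up to $O(\log^3(1/\varepsilon))$ for all $\beta\ge2$. At a small constant error in either distance, the exponent is $\Theta(\beta^2)$ for $2\le\beta\le\sqrt k$. Thus list advice stops helping at length $\sqrt k$, long before the lists contain every label.

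For the proof, we write the constant function as a positive combination of Gaussian bumps at geometrically decreasing scales. We hide an oscillation at the finest scale. The bumps have small total height, and this lets the oracle output correct lists that are independent of the sample.

**Precise oracles.** Forbidding overused labels, as LAGMM does, improves the dependence of the exponent on $\varepsilon$ exponentially. It does not remove that dependence.

**Theorem 1.3.** *(a) Fix $\alpha\in[0,1)$. Given a list oracle with error rate $\alpha$ and precision $\rho$, any mixture of $k$ Gaussians with range $R$ can be learned to total variation error $\varepsilon\in(0,1/2)$ in time $2^{\mathrm{poly}(1/\rho)}\cdot\mathrm{poly}(k,\log R)\cdot d^{O(\rho^{-2}\log(1/\varepsilon))}$.*

*(b) There is an absolute constant $C$ such that, for all $\alpha\in(0,1/2]$ and $m\ge1$, learning mixtures of at most $2m+1$ Gaussians to total variation error $\alpha^{Cm}$ has SQ exponent at least $m/8$. This holds even given a single predicted label $\ell$ with $\Pr[\ell=j\mid i=j]\ge1-\alpha$ and $\Pr[i=j\mid\ell=j]\ge1-\alpha$ for all $j$, where $i$ is the true label.*

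So for fixed $\alpha,\rho\in(0,1)$ the exponent is $\Theta(\log(1/\varepsilon))$. In particular, no SQ algorithm extends the $\mathrm{poly}(dk/\varepsilon)$ guarantee of LAGMM to all overlapping mixtures.

**Relation to earlier work.** Approximating a Gaussian by a reference times a squared polynomial is the idea of Chen & Kalavasis (2026), and Lemma 3.2 uses a generating function that they compute. Both they and LAGMM obtain references from the list-decoder of Ivkov & Kothari (2022), whose exponent and error are large polynomials in $1/\rho$. Combining those works already gives a version of Theorem 1.3(a) with $\mathrm{poly}(1/\rho)$ in place of $\rho^{-2}$. The faster list-decoder of Diakonikolas et al. (2023) controls only relative Frobenius error, which does not suffice here. Our contributions are the local search that attains the quadratic exponent, and the two lower bounds.

We also use several known ideas. Algorithm 1 is a polynomial outlier filter in the style of Diakonikolas et al. (2018) and Goel et al. (2024). Our final fit is a variant of $\rho$-estimation (Baraud et al., 2017), using the test of Suresh (2021). The lower bounds use the hidden-direction method of Diakonikolas et al. (2017).

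## 2 MODEL

We identify distributions with their densities and assume $d\ge2$. Running times count real-number operations, including elementary functions, eigendecompositions and univariate sampling. Appendix A lists the standard facts that we use.

**Definition 2.1** (Range). *A Gaussian $\mathcal N(\mu,\Sigma)$ has range $R\ge2$ if $\|\mu\|\le R$ and $R^{-2}I\preceq\Sigma\preceq R^2I$. A mixture has range $R$ if all its components do.*

**Definition 2.2** (List oracle). *Draw $n$ samples from $\mathcal D$, and let $X_i$ be the set generated by $G_i$. A $\beta$-list oracle sees all the samples and their true labels, and gives each sample a list of at most $\beta$ labels in $[k]$. Let $Y_i$ be the set of samples whose list contains $i$. The oracle has* error rate $\alpha$ *if $|X_i\cap Y_i|\ge(1-\alpha)|X_i|$ for all $i$. It has* precision $\rho\in(0,1]$ *if $|X_i|\ge\rho|Y_i|$ for all $i$.*

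As in the analysis of LAGMM, the error rate is measured per component. Remark 3.9 treats errors that are bounded only on average. In our lower bounds the oracle acts independently on each sample, so the learner sees i.i.d. pairs $(x,L)$ of a point and a list.

**Definition 2.3** (SQ exponent). *A statistical query with tolerance $\xi$ is a function $f(x,L)\in[-1,1]$. It is answered by any number within $\xi$ of $\mathbb Ef$. A problem has* SQ exponent at least $a$ *if, for all sufficiently large $d$, every algorithm that succeeds with probability $2/3$ either uses a tolerance below $d^{-a}$ or makes more than $2^{d^{1/4}}$ queries.*

## 3 LIST ORACLES

In this section we prove Theorem 1.1. Proofs of the lemmas are in Appendix C. We put $\gamma=1-\alpha$, and the constants $c,C,C_0,C_1$ depend only on $\gamma$. The degree $t$ is an even integer larger than such a constant.

**Definition 3.1** (Energy). *For Gaussians $G$ and $H$, choose affine coordinates in which $H=\mathcal N(0,I)$ and $G=\mathcal N(\mu,\Sigma)$. The energy of $G$ relative to $H$ is*
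$$\mathcal E(G\mid H)=\tfrac14\big(\|\mu\|^2+\operatorname{tr}(\Sigma+\Sigma^{-1}-2I)\big).$$

This is a quarter of the Fisher divergence in these coordinates. Since $-\log\lambda\le1/\lambda-1$,
$$\mathrm{KL}(G\|H)=\tfrac12\big(\|\mu\|^2+\operatorname{tr}(\Sigma-I-\log\Sigma)\big)\le2\,\mathcal E(G\mid H).\tag{1}$$
The energy controls the degree needed to approximate $G$.

**Lemma 3.2.** *If $\mathcal E(G\mid H)\le N$ with $N\ge1$, then for every $n$ there is a polynomial $p$ of degree at most $n$ with $\mathbb E_Hp^2=1$ and $d_{\mathsf H}^2(G,p^2H)\le2e^{-n/(16N)}$.*

The next theorem finds references of small energy.

**Theorem 3.3.** *Let $X$ consist of at least $n_0=Ct^4\big((2d+1)^{2t}+\log(1/\delta)\big)$ independent samples from a Gaussian $G$ with range $R$. Let the set $Y$ and the number $\rho\in[C_0/\sqrt t,1]$, both of which may depend on $X$, satisfy*
$$|X\cap Y|\ge\gamma|X|\qquad\text{and}\qquad|X|\ge\rho|Y|.\tag{2}$$
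*Given $Y,t,R,\delta$, Algorithm 3 runs in time $2^{\mathrm{poly}(t)}\cdot\mathrm{poly}(|Y|,d^t,\log R,1/\delta)$. With probability $1-\delta$, its output contains a Gaussian $H$ with $\mathcal E(G\mid H)\le C_1/\rho^2$.*

Call $X$ *representative* for $G$ if, for every polynomial $r$ of degree at most $2t$, the fraction of $X$ on which $r\ge0$ is within $t^{-2}$ of $G(r\ge0)$. Say that $Y$ *$\rho$-contains* $G$ if $\rho\in[C_0/\sqrt t,1]$ and (2) holds for some representative $X$. We take $C_0^2\ge2C_1$, so that energy at most $C_1/\rho^2$ implies $\mathrm{KL}(G\|H)\le t$.

We first test a candidate $H$ against the data.

---
**Algorithm 1** FILTER$(Y,H)$

1. Set $q\leftarrow0$.
2. While some polynomial $p$ of degree at most $t$ has $\mathbb E_Hp^2=1$ and $\frac1{|Y|}\sum_{y\in Y:\,q(y)<1}p(y)^2>8/\gamma$, replace $q$ by $q+\theta p^2$. Here $\theta>0$ is the least value at which one more point of $Y$ reaches $q=1$.
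3. Return $q$.

---

**Observation 3.4.** FILTER *stops after at most $|Y|$ iterations, each an eigenvector computation. Its output is a sum of squares of degree at most $2t$, and for all $p$ of degree at most $t$,*
$$\mathbb E_Hq\le\frac\gamma8\qquad\text{and}\qquad\frac1{|Y|}\sum_{y\in Y:\,q(y)<1}p(y)^2\le\frac8\gamma\,\mathbb E_Hp^2.$$

*Proof.* Each iteration removes a point from $\{q<1\}$. It raises $\mathbb E_Hq$ by $\theta$, and it raises the average of $\min(q,1)$ over $Y$ by more than $8\theta/\gamma$. That average never exceeds $1$. The second inequality is the stopping condition. □

If the filter is small on $G$, the candidate is good.

**Lemma 3.5.** *Suppose that $Y$ $\rho$-contains $G$, and let $q=$* FILTER$(Y,H)$. *If $\mathbb E_Gq\le\gamma/4$, then $\mathcal E(G\mid H)\le C_1/\rho^2$.*

Otherwise $\mathbb E_Gq>2\,\mathbb E_Hq$, and we use $q$ to move the candidate.

---
**Algorithm 2** STEP$(H,q)$

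1. Use coordinates in which $H=\mathcal N(0,I)$. Draw independent $x,g\sim H$. Put $b=\nabla q(x)$ and $A=\nabla^2q(x)$.
2. Choose $\ell(z)$ uniformly from the six polynomials below, reading an undefined one as zero:
$$\pm\frac{\langle b,z\rangle}{\|b\|},\qquad\pm\frac{\langle Ag,z\rangle}{\|Ag\|},\qquad\pm\frac{z^\top Az-\operatorname{tr}A}{\|A\|_F}.$$
3. Return the Gaussian $H'\propto H\cdot\exp(t^{-6}\ell/4)$.

---

**Lemma 3.6.** *Suppose that $\mathrm{KL}(G\|H)\le t^5$, and that $q$ is a sum of squares of degree at most $2t$ with $\mathbb E_Gq>2\,\mathbb E_Hq$. With probability at least $\exp(-t^{O(1)})$, the output $H'$ of* STEP$(H,q)$ *satisfies $\mathrm{KL}(G\|H')\le\mathrm{KL}(G\|H)-t^{-13}$.*

These lemmas turn a crude reference into a good one. To obtain a crude reference, we add a large amount of noise to the data and remove it gradually. The number of candidates would multiply at every noise level, so we prune them by an election in which the data points vote.

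Each $y\in Y$ ranks the Gaussians $H$ in a list $\mathcal L$ by the value $H(y)$, breaking ties arbitrarily. PRUNE$(\mathcal L,Y)$ returns at most $t$ members of $\mathcal L$ such that no candidate is ranked above all of them by more than $C|Y|/t$ voters. Such a committee exists by a theorem of Jiang et al. (2020), stated as Fact A.4. We find it by exhaustive search.

**Lemma 3.7.** *Suppose that $Y$ $\rho$-contains $G$ and that some $H\in\mathcal L$ has $\mathrm{KL}(G\|H)\le t$. Then some $H'\in$* PRUNE$(\mathcal L,Y)$ *has $\mathrm{KL}(G\|H')\le t^5/2$.*

---
**Algorithm 3** REFERENCES$(Y,t,R,\delta)$

1. Attach an independent $g_y\sim\mathcal N(0,I)$ to each $y\in Y$. Write $Y^s=\{y+\sqrt s\,g_y:y\in Y\}$.
2. Define noise levels by starting at $s_0=dR^2$ and multiplying by $e^{-1/d}$ until the level is at most $1/(dR^2)$. Append the level $0$. Let $T=O(d\log(dR))$ be the number of levels.
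3. Set $\mathcal S\leftarrow\{\mathcal N(0,s_0I)\}$. For each level $s$ in order:
   - From each member of $\mathcal S$, run $2^{t^C}\log(2T/\delta)$ independent walks of $t^{18}$ steps. One step is $H\leftarrow$ STEP$(H,$ FILTER$(Y^s,H))$.
   - Let $\mathcal L$ contain all the Gaussians visited, and set $\mathcal S\leftarrow$ PRUNE$(\mathcal L,Y^s)$.
4. Return the list $\mathcal L$ from level $0$.

---

*Proof of Theorem 3.3.* Attach noise vectors to the points of $X\setminus Y$ as well, and put $G^s=G*\mathcal N(0,sI)$. Apply Fact A.3 to polynomials of degree $2t$ in $(x,g)\in\mathbb R^{2d}$. With probability $1-\delta/2$, the set $X^s$ is representative for $G^s$ for every $s$. Then $Y^s$ $\rho$-contains $G^s$ for every $s$.

We claim that at the start of level $s$, some $H\in\mathcal S$ has $\mathrm{KL}(G^s\|H)\le t^5$. At level $s_0$ the divergence is at most $1$ by (1).

Assume the claim at level $s$, and consider a walk from this $H$. At each step, either Lemma 3.5 applies, or Lemma 3.6 gives a chance to lower the divergence by $t^{-13}$. The divergence can be lowered at most $t^{18}$ times. So with probability $\exp(-t^{O(1)})$, the walk visits a Gaussian relative to which $G^s$ has energy at most $C_1/\rho^2$. Some walk does so except with probability $\delta/(2T)$.

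Lemma 3.7 then leaves a candidate with divergence at most $t^5/2$. On passing to the next level, the mean term in (1) is unchanged, $\operatorname{tr}\Sigma$ decreases, and $\log\det\Sigma$ decreases by at most $1$. The divergence grows by at most $1/2$, which proves the claim. The successful walk at level $0$ gives the required $H$.

Pruning examines $O(|\mathcal L|^t)$ committees. Since $(\log u)^t\le t^tu$ for $u\ge1$, this number is at most $2^{\mathrm{poly}(t)}T/\delta$. The time bound follows. □

It remains to fit the polynomials. For a list $\mathcal H$ of Gaussians, let $\mathcal C(\mathcal H,n)$ be the convex hull of the densities $p^2H$ with $H\in\mathcal H$ and $\deg p\le n$. Some components may have no reference at all, so the fit must tolerate misspecification.

**Lemma 3.8.** *Given $\mathcal H,n,\varepsilon$ and samples from any density $\mathcal D$, one can find in time $\mathrm{poly}(|\mathcal H|,d^n,1/\varepsilon)$ a density $\widehat{\mathcal D}\in\mathcal C(\mathcal H,n)$ such that, with probability $0.999$,*
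$$d_{\mathsf H}^2(\mathcal D,\widehat{\mathcal D})=O\Big(\varepsilon+\min_{Q\in\mathcal C(\mathcal H,n)}d_{\mathsf H}^2(\mathcal D,Q)\Big).$$
*The density can be evaluated, and sampled in expectation, within the same time bound.*

---
**Algorithm 4** Learning a mixture from a list oracle

1. Take $t=\Theta(\beta^2/\varepsilon^2)$ and $\delta=1/(400k)$. Draw $n=Ckn_0/\varepsilon$ samples and obtain their lists.
2. Let $\mathcal H$ consist of $\mathcal N(0,I)$ and the outputs of REFERENCES$(Y_i,t,R,\delta)$ for all nonempty $Y_i$.
3. Apply Lemma 3.8 to $\mathcal C(\mathcal H,t)$, using fresh unlabeled samples.

---

*Proof of Theorem 1.1.* Call $i$ *heavy* if $w_i\ge\varepsilon/k$. By Chernoff bounds, with probability $0.999$ every heavy $i$ has $|X_i|\ge w_in/2\ge n_0$. For heavy $i$, put $\rho_i=\min\{1,w_in/(2|Y_i|)\}$, so that (2) holds with $\rho=\rho_i$. Since $\sum_i|Y_i|\le\beta n$,
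$$\sum_{i\text{ heavy}}\frac{w_i}{\rho_i}\le\sum_i\Big(w_i+\frac{2|Y_i|}n\Big)\le3\beta.$$

Suppose that $\rho_i\ge C_0/\sqrt t$. Except with probability $\delta$, Theorem 3.3 and Lemma 3.2 give a density $Q_i\in\mathcal C(\mathcal H,t)$ with
$$d_{\mathsf H}^2(G_i,Q_i)\le2e^{-ct\rho_i^2}\le\frac C{\rho_i\sqrt t}.$$
If $\rho_i<C_0/\sqrt t$, the final bound holds for any $Q_i$, because $d_{\mathsf H}^2\le1$. We also choose $Q_i$ arbitrarily when $i$ is not heavy. By joint convexity of $d_{\mathsf H}^2$,
$$d_{\mathsf H}^2\Big(\mathcal D,\sum_iw_iQ_i\Big)\le\varepsilon+\frac{3C\beta}{\sqrt t}=O(\varepsilon).$$
Lemma 3.8 completes the proof after rescaling $\varepsilon$. □

**Remark 3.9.** Suppose only that an $\alpha$ fraction of *all* lists miss their true label. The heavy components with $|X_i\cap Y_i|<|X_i|/2$ then have total weight at most $4\alpha$. Run the algorithm with $\gamma=1/2$ and treat those components as not heavy. The error becomes $\varepsilon+O(\alpha)$.

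## 4 LOWER BOUNDS

In this section we prove Theorem 1.2. Let $\varphi$ be the standard normal density, and let $h_j$ be its orthonormal Hermite polynomials. For a density $A$ on $\mathbb R$ and a unit vector $v$, let $\mathcal D_v$ be distributed as $A$ along $v$ and as an independent standard Gaussian on $v^\perp$. If $A$ is a mixture of $k$ Gaussians, so is $\mathcal D_v$.

Call an oracle *blind* if $L$ is independent of $x$ and its law does not depend on $v$. The next lemma is standard (Diakonikolas et al., 2017). Appendix D includes a proof.

**Lemma 4.1.** *Suppose that $A\ne\varphi$ has the same moments as $\varphi$ up to degree $t$, and that $\chi^2(A\|\varphi)<\infty$. Let $\mathrm{dist}$ be $d_{\mathsf{TV}}$ or $d_{\mathsf H}$. Given a blind oracle, learning $\mathcal D_v$ for unknown $v$ to error $\mathrm{dist}(A,\varphi)/3$ has SQ exponent at least $t/8$.*

A *bump* is a function $b(z)=\exp(-(z-y)^2/(2u^2))$. Its height is $1$, and $b\varphi$ is a multiple of a Gaussian density. The *cost* of a positive combination $F=\int b\,d\nu(b)$ is the total mass of $\nu$. The cost determines how long a blind list must be.

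**Lemma 4.2.** *Let $F=\sum_{i\ge1}\nu_ib_i$ be a finite positive combination of bumps with cost $B$ and $\int F\varphi=1$. If $0<\kappa\le(\beta-1)/B$, then the mixture $A=\varphi\cdot(1+\kappa F)/(1+\kappa)$ has a blind $\beta$-list oracle with error rate $0$.*

*Proof.* Give the component $\varphi$ the label $0$. Let $L$ consist of $0$ and $\beta-1$ labels drawn independently from $\nu/B$. Fix $z=\langle v,x\rangle$. By the fractional form of Hall's theorem, we can couple $L$ with the true label $i$ so that always $i\in L$, provided that
$$\Pr[i\in S\mid z]\le\Pr[L\cap S\ne\emptyset]\quad\text{for every set }S\text{ of labels}.$$
This is trivial if $0\in S$. Otherwise put $a=\kappa\nu(S)$. Since every bump is at most $1$,
$$\Pr[i\in S\mid z]\le\frac a{1+a}\le1-e^{-a}\le1-\Big(1-\frac{\nu(S)}B\Big)^{\beta-1}.$$
The oracle draws $L$ given $(z,i)$ from this coupling. The law of $L$ given $x$ is then the same for every $x$. □

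We need a cheap combination that matches many moments and still differs visibly from the constant $1$.

**Lemma 4.3.** *Let $t$ be large and $\log^{3/2}t\le m\le2\sqrt t$. There are a positive combination $F$ of at most $t+3$ bumps and a set $Z\subset\mathbb R$ such that:*

1. *the cost of $F$ is $O(m)$;*
2. *$F\varphi$ and $\varphi$ have the same moments of degrees $0,\dots,t$;*
3. *$\varphi(Z)=\Theta(m/\sqrt t)$ and $\int_ZF\varphi\ge1.03\,\varphi(Z)$.*

The proof is in Appendix D.

*Proof of Theorem 1.2.* Take $t=k-4$ and $m=\max\{\beta,\log^{3/2}t\}$ in Lemma 4.3. Apply Lemma 4.2 with $\kappa=\min\{1,(\beta-1)/B\}=\Omega(\beta/m)$. The resulting $A$ has at most $k$ components, matches $t$ moments of $\varphi$, and has $A/\varphi$ bounded. Also $A(Z)\ge(1+\kappa/100)\varphi(Z)$. Hence
$$d_{\mathsf{TV}}(A,\varphi)=\Omega\Big(\frac{\kappa m}{\sqrt t}\Big)=\Omega\Big(\frac\beta{\sqrt t}\Big),\qquad d_{\mathsf H}^2(A,\varphi)\ge\tfrac12\Big(\sqrt{A(Z)}-\sqrt{\varphi(Z)}\Big)^2=\Omega\Big(\frac{\beta^2}{m\sqrt t}\Big).$$
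Lemma 4.1 gives both claims. □

## CONCLUSION

For arbitrary Gaussian mixtures, list advice replaces the exponent $k$ by roughly $\beta^2/\varepsilon^2$ at squared Hellinger error $\varepsilon$, and SQ algorithms cannot do substantially better. Constant precision lowers the exponent to $\Theta(\log(1/\varepsilon))$.

Three limitations remain. For total variation error $\varepsilon$ without a precision assumption, our bounds on the exponent are $\Omega(\beta^2/\varepsilon^2)$ and $O(\beta^2/\varepsilon^4)$, which agree in $\beta$ but not in $\varepsilon$. Our output is an explicit density but not itself a Gaussian mixture. Finally, the lower bounds are in the SQ model and use unequal weights.

# A PRELIMINARIES

In the first two facts, norms and probabilities refer to an arbitrary Gaussian measure.

**Fact A.1** (Hypercontractivity; see O'Donnell, 2014). *A polynomial $r$ of degree at most $n$ has $\|r\|_2\le e^n\|r\|_1$. If $n=2$, then $\Pr[|r|>u\|r\|_2]\le e^{-u/e}$ for $u\ge2e$.*

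**Fact A.2** (Carbery & Wright, 2001). *A nonzero polynomial $r$ of degree at most $2$ has $\Pr[|r|\le u\|r\|_2]\le C\sqrt u$.*

**Fact A.3** (VC inequality). *Let $V$ be an $M$-dimensional space of functions. Given $C(M+\log(1/\delta))/\xi^2$ samples, with probability $1-\delta$ every set $\{f\ge0\}$ with $f\in V$ has empirical frequency within $\xi$ of its probability.*

**Fact A.4** (Jiang et al., 2020). *There is an absolute constant $C$ with the following property. Suppose that finitely many voters each rank a finite set of candidates. For every $K\ge1$, there is a nonempty set of at most $K$ candidates such that no candidate is ranked above all of them by more than a $C/K$ fraction of the voters.*

**Fact A.5** (Richter, 1957). *Given a positive measure and $n$ integrable functions, there is a positive measure with at most $n$ atoms that gives these functions the same integrals.*

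# B PRECISE ORACLES

*Proof of Theorem 1.3(a).* Run Algorithm 4 with accuracy $c\varepsilon^2$ and two changes. Use degree $t=\Theta(\rho^{-2})$ in REFERENCES, and use degree $\Theta(\rho^{-2}\log(1/\varepsilon))$ in the final fit. By Theorem 3.3, every heavy component has a reference of energy at most $C_1/\rho^2$. By Lemma 3.2, it is approximated with squared Hellinger error $c\varepsilon^2$. Joint convexity and Lemma 3.8 give $d_{\mathsf H}^2\le\varepsilon^2/2$, and hence $d_{\mathsf{TV}}\le\varepsilon$. □

*Proof of Theorem 1.3(b).* Put $a=\alpha/4$. Let $W$ be a standard Brownian motion. Let $T$ be the minimum of $2a^2$ and the first time that $|W|=a$. By the strong Markov property,
$$\varphi=\mathbb E\big[\mathcal N(W_T,1-T)\big].$$
Every Gaussian in this mixture is within total variation distance $\alpha/2$ of $\varphi$.

The exit time of an interval has a positive continuous density. So on the event $W_T=a$, the variable $u=2T/a^2-3$ has density at least $c_0$ on $(-1,1)$. By scaling, $c_0>0$ is an absolute constant.

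Add $c_0P_m(u)\,du$ to this part of the mixing measure, where $P_m$ is the Legendre polynomial. The measure stays positive because $|P_m|\le1$. A moment of $\mathcal N(a,1-T)$ of degree below $2m$ is a polynomial in $u$ of degree below $m$. These moments of the mixture are therefore unchanged.

Let $\lambda=ma^2/4$. By Rodrigues' formula, the expectation of $\cos(\sqrt m(z-a))$ changes by
$$c_0e^{-m/2}\int_{-1}^1P_m(u)e^{\lambda(3+u)}du=\frac{c_0e^{-m/2}\lambda^m}{2^mm!}\int_{-1}^1(1-u^2)^me^{\lambda(3+u)}du\ge\alpha^{O(m)}.$$
Fact A.5 gives a mixture $A=\sum_jw_jG_j$ of at most $2m+1$ of these Gaussians with the same value of this expectation and the same moments below degree $2m$. Thus $d_{\mathsf{TV}}(A,\varphi)\ge\alpha^{O(m)}$. Also $\chi^2(A\|\varphi)<\infty$, and $d_{\mathsf{TV}}(G_j,A)\le\alpha$ for all $j$.

Given $z$, couple the true label $i$ maximally with a label $\ell\sim w$. This oracle is blind, and
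$$\Pr[i=\ell=j]=w_j\int\min(G_j,A)\ge(1-\alpha)w_j.$$
Both $i$ and $\ell$ have law $w$, so the two stated guarantees hold. Apply Lemma 4.1 with $t=2m-1$. □

# C MISSING PROOFS FROM SECTION 3

In Sections C.1–C.3 we use coordinates in which $H=\mathcal N(0,I)$ and $G=\mathcal N(\mu,\Sigma)$, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\le\dots\le\lambda_d$. Here $\mu_a$ is the $a$-th coordinate of $\mu$. We put $S=\Sigma-I$ and $M=S+\mu\mu^\top$.

### C.1 POLYNOMIAL APPROXIMATION

*Proof of Lemma 3.2.* The function $\psi=\sqrt{G/H}$ is a unit vector in $L^2(H)$. Let $\pi_j$ be the squared norm of its degree-$j$ Hermite part. For $0\le\theta<1$, we have $\sum_j\pi_j\theta^j=\mathbb E[\psi(x)\psi(x')]$, where $x,x'$ are $\theta$-correlated standard Gaussians. Integrating over the independent variables $(x\pm x')/\sqrt2$ gives
$$\sum_j\pi_j\theta^j=\prod_{a=1}^d\Big(1-(\theta^2-1)\frac{(\lambda_a-1)^2}{4\lambda_a}\Big)^{-1/2}\exp\Big(\frac{(\theta-1)\mu_a^2}{2\,(2-(\theta-1)(\lambda_a-1))}\Big).$$
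The coefficients are nonnegative. By Pringsheim's theorem, the identity persists for real $\theta$ up to the first singularity of the right side.

Take $\theta=1+1/(8N)$. The energy bound gives
$$(\theta^2-1)\sum_a\frac{(\lambda_a-1)^2}{4\lambda_a}\le\frac38,\qquad\lambda_a-1\le5N,\qquad\|\mu\|^2\le4N.$$
So no singularity has been reached, and the product is at most $(5/8)^{-1/2}e^{1/4}<2$. Hence $\sum_{j>n}\pi_j\le2\theta^{-n}\le2e^{-n/(16N)}$.

Let $p$ be the normalized projection of $\psi$ onto degrees at most $n$. Then
$$\int\sqrt{G\,p^2H}\ge\mathbb E_H[\psi p]=\Big(\sum_{j\le n}\pi_j\Big)^{1/2}\ge1-\sum_{j>n}\pi_j.\qquad\square$$

### C.2 WHEN THE FILTER IS SMALL

**Lemma C.1.** *For every $y\in\mathbb R$, $u>0$ and $n\ge1$, there is a polynomial $p$ of degree at most $n$ with $|p|\ge1$ on $[y-u,y+u]$ and $\int p^2\varphi\le C(u+n^{-1/2})$.*

*Proof.* We may assume $n^{-1/2}\le u\le1$, by enlarging $u$ or taking $p=1$. If $|y|\ge2\sqrt n$, take $p(z)=2z/y$.

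Otherwise let $f(z)=\operatorname{sinc}((z-y)/(100u))$, where $\operatorname{sinc}x=\sin x/x$. Then $f\ge0.99$ on the interval, and $\int f^2\varphi\le Cu$. All derivatives of sinc are bounded by $1$. So the Taylor polynomial $f_0$ of $f$ at $y$, of degree $n-1$, satisfies
$$|f(z)-f_0(z)|\le\frac1{n!}\Big(\frac{|z-y|}{100u}\Big)^n.$$
On the interval this is at most $0.01$. The $L^{2n}(\varphi)$ norm of $z-y$ is at most $4\sqrt n$. Hence the $L^2(\varphi)$ norm of $f-f_0$ is at most $(4e/100)^n\le\sqrt u$. Take $p=2f_0$. □

*Proof of Lemma 3.5.* By Markov's inequality, $G(q\ge1)\le\gamma/4$. Let $p$ have degree at most $t$, with $G(|p|\ge1)\ge1-\gamma/4$. By representativeness and (2), at least $(\gamma/2-2t^{-2})|X|\ge\gamma\rho|Y|/4$ points of $Y$ have both $q<1$ and $p^2\ge1$. Observation 3.4 therefore gives
$$\deg p\le t\quad\text{and}\quad G(|p|\ge1)\ge1-\gamma/4\qquad\Longrightarrow\qquad\mathbb E_Hp^2\ge\gamma^2\rho/32.\tag{3}$$

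*Quadratic tests.* By Fact A.2 and (3), every $r$ of degree at most $2$ satisfies $\mathbb E_Hr^2\ge c\rho\,\mathbb E_Gr^2\ge c\rho\,(\mathbb E_Gr)^2$. Taking $r=\langle\mu,x\rangle$ and $r=x^\top Mx-\operatorname{tr}M$ gives
$$\|\mu\|^2\le C/\rho\qquad\text{and}\qquad\|M\|_F^2\le C/\rho.$$
Hence $\|S\|_F^2\le C/\rho^2$. So the mean and the eigenvalues $\lambda_a\ge1/2$ contribute at most $C/\rho^2$ to the energy. Since $S$ and $M$ differ in rank one, interlacing shows that at most $1+4\|M\|_F^2\le C/\rho$ eigenvalues are below $1/2$.

*Thin directions.* For $a=1,2$, let $p_a$ come from Lemma C.1 with $y=\mu_a$, $u=C\sqrt{\lambda_a}$ and $n=t/2$. Choose the constant so that $G(|p_a(x_a)|\ge1)\ge1-\gamma/8$. Applying (3) to $p_1(x_1)$ and to $p_1(x_1)p_2(x_2)$ gives
$$\sqrt{\lambda_1}+t^{-1/2}\ge c\rho\qquad\text{and}\qquad\big(\sqrt{\lambda_2}+t^{-1/2}\big)^2\ge c\rho.$$
Since $\rho\ge C_0/\sqrt t$ with $C_0$ large, we get $\lambda_1\ge c\rho^2$ and $\lambda_2\ge c\rho$. The eigenvalues below $1/2$ therefore contribute at most $1/\lambda_1+(C/\rho)/\lambda_2\le C/\rho^2$. □

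### C.3 WHEN THE FILTER IS LARGE

*Proof of Lemma 3.6.* By (1), $\|\mu\|^2\le2t^5$. Also $(\lambda-1)^2\le C(s+s^2)$ for $s=\lambda-1-\log\lambda$, so $\|S\|_F\le Ct^5$.

*An intermediate Gaussian.* For $\tau\in[0,1]$, let $G_\tau=\mathcal N(\tau\mu,I+\tau S)$ and $u(\tau)=\mathbb E_{G_\tau}q$. This is a polynomial in $\tau$ of degree at most $2t$, and it is nonnegative on $[0,1]$. Its maximum $U$ on $[0,1]$ exceeds $2u(0)$. Markov's inequality for polynomials gives $|u'|\le8t^2U$ on $[0,1]$. So $u$ reaches $3U/4$ somewhere in $[0,1-1/(32t^2)]$. By the mean value theorem, some $\tau$ in that interval has $u'(\tau)\ge U/4$.

Fix this $\tau$. The covariance of $G_\tau$ is at least $I/(32t^2)$. Write $\theta=(\mu,S)$ and $J(x)=(\nabla q(x),\frac12\nabla^2q(x))$, with the Euclidean and Frobenius inner products. The heat equation gives
$$\mathbb E_{G_\tau}\langle\theta,J\rangle=u'(\tau)\ge U/4.\tag{4}$$

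*The derivatives are not too large.* Under a standard Gaussian, the Hermite expansion gives $\mathbb E\|\nabla p\|^2\le t\,\mathbb Ep^2$ whenever $\deg p\le t$. Under $G_\tau$ this yields
$$\mathbb E\|\nabla p\|^2\le32t^3\,\mathbb Ep^2\qquad\text{and}\qquad\mathbb E\|\nabla^2p\|_F^2\le(32t^3)^2\,\mathbb Ep^2.$$
Write $q=\sum_jp_j^2$. Then $\nabla q=2\sum_jp_j\nabla p_j$ and $\nabla^2q=2\sum_j(p_j\nabla^2p_j+\nabla p_j\nabla p_j^\top)$. By Cauchy–Schwarz, $\mathbb E_{G_\tau}\|J\|\le100t^3U$.

Let $\Omega=\{x:\langle\theta,J(x)\rangle>\|J(x)\|/(800t^3)\}$. By (4), $\mathbb E_{G_\tau}[\langle\theta,J\rangle\mathbf 1_\Omega]\ge U/8$. By Fact A.1, the $L^2(G_\tau)$ norm of $\langle\theta,J\rangle$ is at most $e^{2t}\|\theta\|\cdot100t^3U$. Cauchy–Schwarz now gives $G_\tau(\Omega)\ge e^{-Ct}$.

*Change of measure.* Under $G_\tau$, the quadratic polynomial $\log(G_\tau/H)$ has mean at most $t^5$, because (1) is convex in $(\mu,\Sigma)$. Its variance is $\tau^2\mu^\top(I+\tau S)\mu+\frac12\tau^2\|S\|_F^2=t^{O(1)}$. By Fact A.1, it is at most $t^{O(1)}$ outside a set of $G_\tau$-measure $e^{-Ct}/2$. Hence $H(\Omega)\ge\exp(-t^{O(1)})$.

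*A correlated direction.* Suppose that STEP draws $x\in\Omega$. Let $\bar b$ and $\bar A$ be $b$ and $A$ scaled to unit norm, and put $\zeta=1/(3200t^3)$. Either $\langle\mu,\bar b\rangle\ge2\zeta$ or $\langle S,\bar A\rangle\ge2\zeta$. Since $S=M-\mu\mu^\top$, at least one of the following holds:
$$\langle\mu,\bar b\rangle\ge\zeta,\qquad\langle M,\bar A\rangle\ge\zeta,\qquad|\mu^\top\bar A\mu|\ge\zeta.$$
In the last case, $\|\bar A\mu\|\ge\zeta/\|\mu\|\ge ct^{-11/2}$. With probability at least $1/3$, we then have both $|\langle\bar Ag,\mu\rangle|\ge\|\bar A\mu\|/2$ and $\|\bar Ag\|\le2$. So in every case, with probability at least $1/18$ the chosen $\ell$ satisfies $\mathbb E_G\ell\ge t^{-6}$.

*Progress.* For each choice of $\ell$ and each $0\le s\le1/4$, the Gaussian moment generating function gives $\log\mathbb E_He^{s\ell}\le2s^2$. With $s=t^{-6}/4$,
$$\mathrm{KL}(G\|H')-\mathrm{KL}(G\|H)=-s\,\mathbb E_G\ell+\log\mathbb E_He^{s\ell}\le-t^{-12}/8\le-t^{-13}.\qquad\square$$

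### C.4 REMAINING PROOFS

*Proof of Lemma 3.7.* At most $C|Y|/t\le\gamma|X|/2$ voters rank $H$ above the whole committee. So some committee member $H'$ satisfies $H'\ge H$ on at least $\gamma|X|/(2t)$ points of $X$. This is a quadratic inequality. By representativeness, $G(H'\ge H)\ge3\pi$, where $\pi=\gamma/(12t)$.

Let $\ell=\log(G/H)$ and $\ell'=\log(G/H')$. Since $\mathbb E_Ge^{-\ell}=1$, we have $\mathbb E_G|\ell|\le t+2\le2t$. Hence $G(\ell>2t/\pi)\le\pi$. Similarly, $\mathbb E_Ge^{-\ell'}=1$ gives $G(\ell'<-2t/\pi)\le\pi$. We have $\ell'\le\ell$ wherever $H'\ge H$, and therefore $G(|\ell'|\le2t/\pi)\ge\pi$. By Fact A.2,
$$\mathrm{KL}(G\|H')\le\|\ell'\|_{L^2(G)}\le Ct/\pi^3\le t^5/2.\qquad\square$$

*Proof of Lemma 3.8.* For each $H\in\mathcal H$, take the orthonormal Hermite basis of degree at most $n$ and multiply it by $\sqrt H$. Collect these functions in a vector $\psi(x)\in\mathbb R^M$. The members of $\mathcal C(\mathcal H,n)$ are the densities $Q_A=\psi^\top A\psi$, where $A\succeq0$ has trace $1$ and is block diagonal with one block per reference.

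We also require $A\succeq(\varepsilon/M)I$. By convexity, this raises the optimal error by at most $\varepsilon$. Let $Q^*$ be optimal in the restricted class, and put $\tau=d_{\mathsf H}^2(\mathcal D,Q^*)$.

Let $\Psi(A',A)$ be the average of $(Q_{A'}-Q_A)/(Q_{A'}+Q_A)$ over $CM^2/\varepsilon^2$ samples. This ratio lies in $[-1,1]$, and its superlevel sets are halfspaces in $\psi\psi^\top$. By Fact A.3, $\Psi$ is uniformly within $\varepsilon$ of its expectation, with probability $0.999$.

The function $\Psi$ is concave in $A'$, convex in $A$, $O(M/\varepsilon)$-Lipschitz, and zero on the diagonal. Projected gradient descent–ascent therefore finds, in time $\mathrm{poly}(M/\varepsilon)$, a matrix $A$ with $\sup_{A'}\Psi(A',A)\le\varepsilon$. We output $Q=Q_A$.

Put $f=(Q^*-Q)/(Q^*+Q)$, so that $\mathbb E_{\mathcal D}f\le2\varepsilon$. Let
$$\Delta=\mathbb E_{Q^*}f=\frac12\int\frac{(Q^*-Q)^2}{Q^*+Q}\ge d_{\mathsf H}^2(Q^*,Q).$$
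Then $\mathbb E_{Q^*}f^2\le2\Delta$. Write $e=\sqrt{\mathcal D}-\sqrt{Q^*}$, so that $\mathcal D-Q^*=e^2+2e\sqrt{Q^*}$ and $\int e^2=2\tau$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathcal D}f-\Delta|\le2\tau+4\sqrt{\tau\Delta}\le10\tau+\Delta/2.$$
Thus $\Delta\le20\tau+4\varepsilon$, and $d_{\mathsf H}^2(\mathcal D,Q)\le2\tau+2\Delta=O(\tau+\varepsilon)$.

Finally, $Q\le\|\psi\|^2$, and $\|\psi\|^2/M$ is a uniform mixture of affine images of product densities. As in Chen & Kalavasis (2026), rejection sampling draws from $Q$ in $M$ expected trials. □

# D MISSING PROOFS FROM SECTION 4

*Proof of Lemma 4.1.* Write $A/\varphi=1+\sum_{j>t}a_jh_j$, and put $\chi=\sum_ja_j^2$. Choose $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let $r_v=\mathcal D_v/\mathcal N(0,I)-1$. In $L^2(\mathcal N(0,I))$, for $v\ne v'$,
$$|\langle r_v,r_{v'}\rangle|=\Big|\sum_{j>t}a_j^2\langle v,v'\rangle^j\Big|\le\chi d^{-(t+1)/4}.$$

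Since the oracle is blind, a query can be averaged over $L$ to give a function $f(x)\in[-1,1]$. Suppose that $|\langle f,r_v\rangle|>d^{-t/8}$ for $n$ of the vectors. Pairing $f$ with a signed sum of those $r_v$ gives
$$n^2d^{-t/4}\le n\chi+n^2\chi d^{-(t+1)/4}.$$
So $n\le2\chi d^{t/4}$ for large $d$.

Fix the algorithm's random coins, and answer every query as if $x\sim\mathcal N(0,I)$. Over $2^{d^{1/4}}$ queries, these answers are valid for all but an $o(1)$ fraction of the vectors. The output is the same for all those vectors.

For $v'\ne v$, the marginal of $\mathcal D_{v'}$ along $v$ has $\chi^2$-divergence at most $\chi d^{-1/2}$ from $\varphi$. Hence $\mathrm{dist}(\mathcal D_v,\mathcal D_{v'})\ge\mathrm{dist}(A,\varphi)-o(1)$, and the common output is accurate for at most one vector. Averaging over the coins finishes the proof. □

*Proof of Lemma 4.3.* Write $e_s(z)=e^{-z^2/(2s^2)}$, and let $K_u$ be the density of $\mathcal N(0,u^2)$. For $\lambda\ge0$, the function $K_u*\lambda$ is a positive combination of bumps with cost $\|\lambda\|_1/(\sqrt{2\pi}\,u)$. For $u<s$,
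$$e_s=K_u*\Big[(1-u^2/s^2)^{-1/2}\,e_{\sqrt{s^2-u^2}}\Big].\tag{5}$$
Set
$$\sigma=\frac1{16\sqrt t},\qquad\tau=m\sigma\le\frac18,\qquad r=\sqrt{\tau^2+\sigma^2},\qquad\eta=t^{-2}.$$
Let $J=\Theta(\log t)$ be the least integer with $2^Jr\ge t^2$. Put $r_j=2^{J-j}r$ and $c_j=(1-\eta)(1-1/J)^j$, so that $c_J\ge1/5$.

*Splitting the constant.* We use the telescoping identity
$$1=(1-c_0e_{r_0})+\sum_{j=0}^{J-1}\big(c_je_{r_j}-c_{j+1}e_{r_{j+1}}\big)+c_Je_r.\tag{6}$$
Apply (5) to the $j$-th summand with $u=r_{j+1}/\sqrt J$. The positive Gaussian then has height at least $c_j$. The negative one is narrower and has height $c_j\sqrt{1-1/J}$. So the summand is a positive combination of bumps with cost at most $r_j/u=2\sqrt J$. The whole middle sum has cost at most $2J^{3/2}=O(m)$.

By (5) with $u=\sigma$, the two outer terms of (6) add up to $K_\sigma*\lambda_0$, where
$$\lambda_0=g+c_J\frac r\tau e_\tau\qquad\text{and}\qquad g=1-c_0\,(1-\sigma^2/r_0^2)^{-1/2}\,e_{\sqrt{r_0^2-\sigma^2}}.$$
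Since $r_0\ge t^2$, we have $\eta/2\le g\le1$ everywhere, and $g\le2\eta$ on $[-t,t]$.

*Perturbing the finest scale.* We insert an oscillation and remove the expensive tails of $g$ by adding
$$E(y)=c_J\frac r\tau\,e_\tau(y)\cos(y/\sigma)-\Big(g(y)-\frac\eta2e^{-y^2}\Big)\mathbf 1_{|y|>t}.$$
To restore the moments, let $W(y)=e^{-y^2/(2(1+\sigma^2))}$, and subtract
$$P(y)=\frac{4\varphi(4y)}{W(y)}\sum_{j=0}^ta_jh_j(4y),\qquad\text{where}\quad a_j=\int E(y)W(y)h_j(4y)\,dy.$$
By orthonormality, $(E-P)W$ integrates to zero against every polynomial of degree at most $t$. Also, $\int z^j\varphi(z)K_\sigma(z-y)\,dz$ equals $W(y)$ times a polynomial of degree $j$ in $y$. Therefore
$$F=1+K_\sigma*(E-P)$$
has property 2.

*The correction is tiny.* We show that $|a_j|\le t^{-4}$ for all $j\le t$. For $|y|>t$ we have $|h_j(4y)|\le(5|y|)^t$ and $W(y)\le e^{-y^2/4}$. So the tail part of $E$ contributes at most $e^{-t}$.

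For the oscillating part, substitute $x=4y$. Up to a bounded factor, its contribution is the real part of $\int e_s(x)e^{\mathrm i\omega x}h_j(x)\,dx$, where $\omega=4\sqrt t$ and $2\tau\le s\le4\tau$. The generating function $\sum_jh_j(x)\zeta^j/\sqrt{j!}=e^{\zeta x-\zeta^2/2}$ shows that this integral is $\sqrt{j!}$ times the coefficient of $\zeta^j$ in
$$\sqrt{2\pi}\,s\,\exp\Big(-\tfrac12(1-s^2)\zeta^2+\mathrm is^2\omega\zeta-\tfrac12s^2\omega^2\Big).$$
Apply Cauchy's estimate on the circle $|\zeta|=\sqrt j\le\omega/4$, or evaluate at $0$ when $j=0$. Since $s\omega\ge m/2$, the integral is at most
$$C\sqrt{j!}\,(e/j)^{j/2}e^{-s^2\omega^2/4}\le Ct^{1/4}e^{-m^2/16}\le t^{-5}$$
in absolute value. This proves the bound on $a_j$.

Cramér's inequality $|h_j(x)|\le1.1\,e^{x^2/4}$ now gives $|P(y)|\le Ct^{-3}e^{-7y^2/2}\le\frac\eta2e^{-y^2}$. Hence $\lambda=\lambda_0+E-P$ is nonnegative, and $\|\lambda\|_1=O(r+1/t)$. So $K_\sigma*\lambda$ has cost $O(m)$. Adding the middle sum of (6) to it gives $F$, which proves property 1.

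*The oscillation is visible.* For $|z|\le r$, computing the convolution gives
$$F(z)=1+c_J\,e_r(z)\,e^{-\tau^2/(2r^2)}\cos\Big(\frac{\tau^2z}{r^2\sigma}\Big)+O(\eta).$$
Let $Z$ be the part of $[-r,r]$ on which the cosine is at least $1/2$. Then $\varphi(Z)=\Theta(r)=\Theta(m/\sqrt t)$. On $Z$ we have $F\ge1+1/(10e)-O(\eta)\ge1.03$, which proves property 3.

Finally, apply Fact A.5 to the measure on bumps, preserving the cost, the $t+1$ moments and $\int_ZF\varphi$. This leaves at most $t+3$ bumps. □
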